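\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Elliptic PDEs with Neural Network Source Terms:\\ A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sirignano, MacArt and Spiliopoulos studied a linear elliptic PDE whose source term is a neural network, trained by gradient descent to match finitely many moments of a target. They proved that the expected error becomes arbitrarily small when the width and the training time are large. Their proof constructs an infinite-width PDE system and analyzes an operator with no spectral gap. We give a self-contained proof of about one page that works directly at finite width. Duality removes the PDE, and the energy identity of the gradient flow then gives a scalar differential inequality that can be integrated explicitly. No limit equation, estimate on the variation of the Jacobian, or bootstrap argument is needed, and the proof gives an exponential rate in time. As complements, we recover their theorems on the limit system and prove global convergence for the full $L^2$ objective, which they posed as a question.
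\end{abstract}

\section{Introduction}

This article concerns the minimization of
\begin{equation}\label{eq:J}
J(\theta)=\frac12\sum_{\ell=1}^L (u-h,m_\ell)^2 .
\end{equation}
Here $(\cdot,\cdot)$ is the inner product of $L^2(U)$, $h$ is a target, $m_1,\dots,m_L$ are orthonormal, and $u$ depends on $\theta$ through the elliptic problem
\begin{equation}\label{eq:pde}
Au=f^N(\cdot,\theta)\ \text{ in }U,\qquad u=0\ \text{ on }\partial U .
\end{equation}
The source is a network with $N$ hidden units and parameters $\theta^i=(c^i,w^i,\eta^i)\in\R\times\R^d\times\R$,
\begin{equation}\label{eq:net}
f^N(x,\theta)=N^{-\beta}\sum_{i=1}^N c^i\sigma(w^i\cdot x+\eta^i),\qquad \tfrac12<\beta<1 .
\end{equation}
Training starts from random parameters and follows the gradient flow
\begin{equation}\label{eq:flow}
\dot\theta_t=-\alpha^N\nabla J(\theta_t),\qquad \alpha^N:=\alpha N^{2\beta-1},\quad \alpha>0 .
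\end{equation}
In practice the gradient is computed from an adjoint PDE. Write $J^N_t=J(\theta_t)$. The main theorem of Sirignano, MacArt and Spiliopoulos \cite[Theorem 2.9]{SMS} says that each $\epsilon>0$ admits $\tau>0$ and $N_0\in\mathbb N$ with
\begin{equation}\label{eq:goal}
\sup_{t\ge\tau,\ N\ge N_0}\E J^N_t\le\epsilon .
\end{equation}
They build a non-local limit system by a fixed point argument, prove convergence to it as $N\to\infty$, study its long-time behavior by an eigenfunction expansion, and return to finite $N$. The main obstacle on this route is that the eigenvalues of the limiting kernel accumulate at zero.

Our proof of \eqref{eq:goal} has three steps. First, we move the solution operator from the network onto the $m_\ell$. This leaves a least squares problem in $\R^L$ whose $L\times L$ Gram matrix is positive definite, so the relevant spectral gap does exist. Second, we use the energy identity of \eqref{eq:flow} to obtain the deterministic inequality
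\[
J^N_t\le J^N_0\exp\bigl(-\alpha\lambda_N t+CN^{2\beta-2}J^N_0\,t^2\bigr),
\]
where $\lambda_N$ is the least eigenvalue of the empirical Gram matrix at time zero. It holds for all widths, times and initial parameters. Third, we fix $t$ and apply the law of large numbers.

\subsection{Earlier Work on Wide Networks}

Riedl, Sirignano and Spiliopoulos \cite{RSS} extend the approach of \cite{SMS} to semilinear parabolic equations. They also pass to the infinite-width system, and prove weak convergence of its solution to the target.

After our first step the problem belongs to the theory of neural tangent kernels \cite{JGH}. The usual finite-width proof in that theory combines a stability estimate for the Jacobian of the network with a bootstrap. The loss decays while the parameters stay near their initial values, the parameters stay there while the loss decays, and a first-exit argument closes the circle. See \cite{DZPS} and \cite[Theorem 2.4]{COB}, \cite{BQF} for linear inverse problems, and \cite{Zhu} for a recent formalization. Related results for neural PDE solvers are in \cite{ZL,Lyu}. That method gives decay to zero at fixed width on an event of high probability. The statement \eqref{eq:goal} does not require this, and we use neither the Jacobian estimate nor the bootstrap.

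The individual tools below are known. The displacement bound \eqref{eq:energy} is classical for gradient flows. For wide networks it appears in \cite[proof of Theorem 2.2]{COB} and explicitly in \cite{BL}, where it serves to compare the flow with its linearization. Bounding the gradient from below by its output-layer part is a device used, for example, in \cite{Ngu}. The first assertion of Lemma \ref{L:positive} is in substance Hornik's theorem \cite{Hor}, on which \cite{SMS} also relies. We include a proof, by the argument of \cite{LLPS}. Passing from one time $\tau$ to all later times by monotonicity is as in \cite{SMS}. Our contribution is to observe that the problem of \cite{SMS} has a spectral gap after duality, and to combine these tools into one inequality that replaces any comparison with a limiting or linearized flow.

\subsection{Organization of the Article}

Section \ref{S:main} states the assumptions and results. Sections \ref{S:apriori} and \ref{S:global} contain the whole proof of \eqref{eq:goal}. The remaining sections are complements and are not used in it. Section \ref{S:limit} recovers the theorems of \cite{SMS} on the limit system, and Section \ref{S:ext} treats the $L^2$ objective and the case $\beta=1/2$.

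\section{Main Results}\label{S:main}

Throughout, $U\subset\R^d$ is open and bounded and $H=L^2(U)$. We write $\norm{\cdot}$ for the norm of $H$ and for operator norms, and $|\cdot|$ for Euclidean norms. Constants $C$ do not depend on $N$.

\begin{assumption}\label{A:operator}
$A$ is a self-adjoint, uniformly elliptic operator of second order with bounded coefficients. Its Dirichlet eigenvalues have a positive lower bound.
\end{assumption}

By the Lax--Milgram theorem \cite[Section 5.8 and Chapter 8]{GT}, the Dirichlet problem $Au=f$ then has a unique weak solution $u=Sf\in H^1_0(U)$ for each $f\in H$, and $S:H\to H^1_0(U)$ is bounded. The operator $S$ is symmetric on $H$ because $A$ is self-adjoint, and injective because $ASf=f$. We use nothing else about $A$.

\begin{assumption}\label{A:target}
$h\in H$, and $m_1,\dots,m_L$ are orthonormal in $H$.
\end{assumption}

For $z=(w,\eta)\in\R^{d+1}$, define $\sigma_z\in H$ by $\sigma_z(x)=\sigma(w\cdot x+\eta)$.

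\begin{assumption}\label{A:net}
The activation and the initialization satisfy the following.
\begin{itemize}
\item $\sigma$ is non-constant and lies in $C^2_b(\R)$, so $\sigma,\sigma',\sigma''$ are continuous and bounded.
\item The $\theta^i_0=(c^i_0,z^i_0)$ are independent copies of a random vector $(c_0,z_0)$ with law $\mu_0$.
\item $c_0$ is bounded and $\E[c_0\sigma_{z_0}]=0$. (The latter holds if $c_0$ has mean zero and is independent of $z_0$.)
\item The law of $z_0$ gives positive mass to every non-empty open subset of $\R^{d+1}$.
\end{itemize}
\end{assumption}

\begin{remark}
These hypotheses are all used in \cite{SMS}, although two of them are made explicit only in the proofs there. The identity $\E[c_0\sigma_{z_0}]=0$ is how the mean-zero assumption enters the proof of \cite[Lemma 4.3]{SMS}. The support condition follows from the requirement in \cite[Section 7]{SMS} that sets of positive Lebesgue measure have positive probability. It cannot simply be omitted, since for $\sigma=\tanh$ and $\mu_0=\delta_0$ the flow is stationary. We do not need the further assumptions of \cite{SMS} that $Ah,Am_\ell\in H$, that $m_\ell\in H^1_0(U)$, and that $z_0$ is integrable and centered.
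\end{remark}

\begin{theorem}\label{T:main}
Under Assumptions \ref{A:operator}--\ref{A:net} there is a $\lambda>0$ such that, for every $\tau>0$,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}\ \E\sup_{t\ge\tau}J^N_t\le\norm{h}^2e^{-\alpha\lambda\tau}.
\end{equation}
In particular, for every $\epsilon>0$ there are $\tau>0$ and $N_0\in\mathbb N$ for which \eqref{eq:goal} holds.
\end{theorem}

The limit system of \cite{SMS} plays no part in our proof of Theorem \ref{T:main}, but it is of independent interest. Let $P$ be the orthogonal projection onto the span of the $m_\ell$, so that $J=\frac12\norm{P(u-h)}^2$. The trained source, the state, the adjoint state and the empirical measure are
\[
g^N_t=f^N(\cdot,\theta_t),\quad u^N(t)=Sg^N_t,\quad \hat u^N(t)=SP(u^N(t)-h),\quad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{\theta^i_t}.
\]
Let $\B(\mu)$ be the integral operator on $H$ with kernel
\[
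B(x,x';\mu)=\alpha\int\Bigl[\sigma_z(x)\sigma_z(x')+c^2\sigma'(w\cdot x+\eta)\sigma'(w\cdot x'+\eta)(x\cdot x'+1)\Bigr]\mu(dc,dz).
\]
The limit system is
\begin{equation}\label{eq:limit}
u^*(t)=Sg_t,\qquad \hat u^*(t)=SP(u^*(t)-h),\qquad g_t=-\int_0^t\B(\mu_0)\hat u^*(s)\,ds,
\end{equation}
and its objective is $\bar J_t=\frac12\norm{P(u^*(t)-h)}^2$. The next result contains \cite[Theorems 2.6--2.8]{SMS}.

\begin{theorem}\label{T:limit}
Suppose that Assumptions \ref{A:operator}--\ref{A:net} hold, and fix $T<\infty$.
\begin{itemize}
\item[(i)] The system \eqref{eq:limit} has exactly one solution $(u^*,\hat u^*)$ in $C([0,T];H^1_0(U))^2$.
\item[(ii)] With $C$ depending on $T$,
\[
\E\sup_{t\le T}\Bigl(\norm{g^N_t-g_t}+\norm{u^N(t)-u^*(t)}_{H^1_0}+\norm{\hat u^N(t)-\hat u^*(t)}_{H^1_0}\Bigr)\le C\bigl(N^{\frac12-\beta}+N^{\beta-1}\bigr).
\]
Moreover $\int F\,d\mu^N_t\to\int F\,d\mu_0$ in probability for all $t\ge0$ and $F\in C^2_b(\R^{d+2})$.
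\item[(iii)] $\bar J_t\le\bar J_0\,e^{-2\alpha\lambda t}$ for all $t\ge0$.
\end{itemize}
\end{theorem}

\section{Reduction to finite dimensions and a-priori bounds}\label{S:apriori}

Define vectors in $\R^L$ by
\[
\Phi(z)=\bigl((\sigma_z,Sm_\ell)\bigr)_{\ell=1}^L,\qquad y=\bigl((h,m_\ell)\bigr)_{\ell=1}^L .
\]
Since $(Sf,m_\ell)=(f,Sm_\ell)$, the objective is
\begin{equation}\label{eq:reduced}
J(\theta)=\tfrac12|r(\theta)|^2,\qquad r(\theta)=N^{-\beta}\sum_{i=1}^Nc^i\Phi(z^i)-y .
\end{equation}
As $\sigma\in C^2_b$ and $U$ is bounded, $\Phi$ is bounded, of class $C^2$, and Lipschitz, with constant $\kappa$ say. Let $\lambda_N$ and $\lambda$ be the least eigenvalues of the positive semidefinite matrices
\[
G_N=\frac1N\sum_{i=1}^N\Phi(z^i_0)\Phi(z^i_0)^\top,\qquad G=\E\bigl[\Phi(z_0)\Phi(z_0)^\top\bigr].
\]

\begin{lemma}\label{L:positive}
If $\varphi\in H$ and $\E[(\sigma_{z_0},\varphi)^2]=0$, then $\varphi=0$. Consequently $\lambda>0$.
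\end{lemma}

\begin{proof}
By continuity and the support condition,
\[
\int_U\sigma(w\cdot x+\eta)\varphi(x)\,dx=0\qquad\text{for all }(w,\eta).
\]
Convolving in $\eta$ with a sufficiently narrow mollifier, we may suppose that $\sigma$ is smooth, and still bounded and non-constant. It is then not a polynomial, so none of its derivatives vanishes identically. For a multi-index $k$, applying $\partial_w^k$ at $w=0$ gives $\sigma^{(|k|)}(\eta)\int_Ux^k\varphi\,dx=0$ for all $\eta$. Hence $\varphi$ is orthogonal to the polynomials, which are dense in $H$, and so $\varphi=0$.

For $v\in\R^L\setminus\{0\}$, the function $\varphi=S\sum_\ell v_\ell m_\ell$ is non-zero because $S$ is injective. Therefore $v^\top Gv=\E[(\sigma_{z_0},\varphi)^2]>0$.
\end{proof}

\begin{lemma}\label{L:key}
For every $N$ and every $\theta_0$, the flow \eqref{eq:flow} exists for all $t\ge0$, the function $t\mapsto J^N_t$ is non-increasing, and
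\begin{equation}\label{eq:key}
J^N_t\le J^N_0\exp\bigl(-\alpha\lambda_Nt+\alpha^2\kappa^2N^{2\beta-2}J^N_0\,t^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $J$ is $C^2$, there is a unique maximal solution. It satisfies the energy identity
\[
-\dot J^N_t=|\dot\theta_t|^2/\alpha^N=\alpha^N|\nabla J(\theta_t)|^2 .
\]
Thus $J^N_t$ is non-increasing. The first equality, the Cauchy--Schwarz inequality and $J\ge0$ give
\begin{equation}\label{eq:energy}
\frac1N|\theta_t-\theta_0|^2\le\frac tN\int_0^t|\dot\theta_s|^2ds\le\alpha N^{2\beta-2}J^N_0\,t ,
\end{equation}
which also excludes blow-up.

In $|\nabla J|^2$ we now keep only the derivatives $\partial_{c^i}J=N^{-\beta}\,r\cdot\Phi(z^i)$. Put $r_t=r(\theta_t)$. Using $a^2\ge\frac12b^2-(a-b)^2$, and then $|r_t|^2=2J^N_t$ and \eqref{eq:energy}, we find
\begin{align*}
-\dot J^N_t&\ge\frac\alpha N\sum_{i=1}^N\bigl(r_t\cdot\Phi(z^i_t)\bigr)^2\\
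&\ge\frac\alpha N\sum_{i=1}^N\Bigl[\tfrac12\bigl(r_t\cdot\Phi(z^i_0)\bigr)^2-\kappa^2|r_t|^2|z^i_t-z^i_0|^2\Bigr]\\
&\ge\bigl(\alpha\lambda_N-2\alpha^2\kappa^2N^{2\beta-2}J^N_0\,t\bigr)J^N_t .
\end{align*}
Integrating this linear differential inequality gives \eqref{eq:key}.
\end{proof}

\section{Global convergence at finite width, proof of Theorem \ref{T:main}}\label{S:global}

The summands of $g^N_0=N^{-\beta}\sum_ic^i_0\sigma_{z^i_0}$ are independent, centered and bounded. This and Bessel's inequality give, respectively,
\begin{equation}\label{eq:initial}
\E\norm{g^N_0}^2\le CN^{1-2\beta}\to0,\qquad J^N_0\le\tfrac12\norm{Sg^N_0-h}^2\le\norm{h}^2+\norm{Sg^N_0}^2 .
\end{equation}
Thus $\E J^N_0\le C$, and since $\beta<1$ we have $N^{2\beta-2}J^N_0\to0$ in probability. By the law of large numbers $G_N\to G$, and hence $\lambda_N\to\lambda$, in probability.

Fix $\tau>0$, and let $X_N$ be the minimum of $1$ and the exponential factor in \eqref{eq:key} at $t=\tau$. Then $0\le X_N\le1$ and $X_N\to e^{-\alpha\lambda\tau}$ in probability. By Lemma \ref{L:key} and \eqref{eq:initial},
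\[
\sup_{t\ge\tau}J^N_t=J^N_\tau\le J^N_0X_N\le\norm{h}^2X_N+\norm{Sg^N_0}^2 .
\]
Taking expectations and using bounded convergence proves \eqref{eq:main}. Since $\lambda>0$ by Lemma \ref{L:positive}, we can choose $\tau$ with $\norm{h}^2e^{-\alpha\lambda\tau}<\epsilon$, and then \eqref{eq:goal} holds for $N_0$ large enough. \qed

\section{The limit PDE system, proof of Theorem \ref{T:limit}}\label{S:limit}

Abbreviate $\B=\B(\mu_0)$ and $\B^N_t=\B(\mu^N_t)$.

\begin{proof}[Proof of (i)]
Eliminating $u^*$ and $\hat u^*$ turns \eqref{eq:limit} into the equivalent problem
\[
\dot g_t=-\B SP(Sg_t-h),\qquad g_0=0 .
\]
This is an affine differential equation in $H$ with a bounded generator, so it has a unique solution in $C^1([0,\infty);H)$. The claim follows because $S:H\to H^1_0(U)$ is bounded.
\end{proof}

\begin{proof}[Proof of (ii)]
We follow the kernel comparison of \cite{SMS,COB}, with \eqref{eq:energy} as the only a-priori estimate on the parameters. Let $D(c,z):\R^{d+2}\to H$ be the derivative of $(c,z)\mapsto c\sigma_z$. Its components are $\sigma_z(x)$ and $c\sigma'(w\cdot x+\eta)(x,1)$, so $\B(\mu)=\alpha\int DD^*d\mu$. By the chain rule,
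\[
\nabla_{\theta^i}J(\theta_t)=N^{-\beta}D(\theta^i_t)^*\hat u^N(t),\qquad \dot g^N_t=-\B^N_t\hat u^N(t).
\]
Hence $e_t=g^N_t-g_t$ satisfies
\begin{equation}\label{eq:error}
\dot e_t=-\B SPS\,e_t-(\B^N_t-\B)\hat u^N(t),\qquad e_0=g^N_0 .
\end{equation}
Monotonicity of $J^N_t$ gives $\norm{\hat u^N(t)}\le C(J^N_0)^{1/2}$.

Set $\Delta=\sup_{t\le T}N^{-1/2}|\theta_t-\theta_0|$. By \eqref{eq:energy}, $\Delta\le CN^{\beta-1}(J^N_0)^{1/2}$. Since $\norm{g^N_0}\le CN^{1-\beta}$, this also shows that $\Delta\le C$. Because $c^i_0$ is bounded and $\sigma\in C^2_b$,
\[
\norm{D(\theta^i_0)}\le C,\qquad\norm{D(\theta^i_t)-D(\theta^i_0)}\le C(1+|c^i_0|)\,|\theta^i_t-\theta^i_0|\le C|\theta^i_t-\theta^i_0| .
\]
Averaging over $i$ yields $\norm{\B^N_t-\B^N_0}\le C(\Delta+\Delta^2)\le C\Delta$ for $t\le T$. Gronwall's lemma applied to \eqref{eq:error} now gives
\[
\sup_{t\le T}\norm{e_t}\le C\Bigl(\norm{g^N_0}+N^{\beta-1}J^N_0+(J^N_0)^{1/2}\norm{\B^N_0-\B}\Bigr).
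\]
The kernel of $\B^N_0-\B$ is an average of $N$ independent, centered, bounded kernels, so $\E\norm{\B^N_0-\B}^2\le C/N$. By \eqref{eq:initial} and the Cauchy--Schwarz inequality,
\[
\E\sup_{t\le T}\norm{e_t}\le C\bigl(N^{\frac12-\beta}+N^{\beta-1}+N^{-\frac12}\bigr).
\]
The stated estimate follows, since $N^{-1/2}\le N^{\beta-1}$, $u^N-u^*=Se$ and $\hat u^N-\hat u^*=SPSe$.

Finally, $|\int F\,d\mu^N_t-\int F\,d\mu^N_0|\le C\Delta$ for $t\le T$, and $\E\Delta^2\to0$. As $T$ is arbitrary, the last assertion follows from the law of large numbers.
\end{proof}

\begin{proof}[Proof of (iii)]
The residual $\rho_t=P(u^*(t)-h)$ solves $\dot\rho_t=-K\rho_t$, where $K=PS\B S$ is a bounded symmetric operator on the range of $P$. Keeping only the first term of the kernel $B$, we have on that range
\begin{equation}\label{eq:K}
(\rho,K\rho)=(S\rho,\B S\rho)\ge\alpha\,\E\bigl[(\sigma_{z_0},S\rho)^2\bigr].
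\end{equation}
For $\rho=\sum_\ell v_\ell m_\ell$ the right side equals $\alpha v^\top Gv\ge\alpha\lambda\norm{\rho}^2$. Thus $\frac{d}{dt}\bar J_t\le-2\alpha\lambda\bar J_t$.
\end{proof}

\section{Extensions}\label{S:ext}

It is asked in \cite[Section 9]{SMS} whether \eqref{eq:goal} remains true for the objective
\begin{equation}\label{eq:strong}
J(\theta)=\tfrac12\norm{u-h}^2 ,
\end{equation}
which corresponds to $P=I$. In this case there is no spectral gap, but injectivity of $K$ is enough. This principle is mentioned in \cite[Section 2.3]{COB}, and the corresponding spectral argument is used for the deep Galerkin method in \cite{JSC}.

\begin{theorem}
Let $h\in H$, let Assumptions \ref{A:operator} and \ref{A:net} hold, and run \eqref{eq:flow} with the objective \eqref{eq:strong}. Then for every $\epsilon>0$ there are $\tau>0$ and $N_0\in\mathbb N$ for which \eqref{eq:goal} holds.
\end{theorem}

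\begin{proof}
The proofs of monotonicity, \eqref{eq:energy}, \eqref{eq:initial}, \eqref{eq:K} and Theorem \ref{T:limit}(i)--(ii) apply to any orthogonal projection $P$, and in particular to $P=I$. By \eqref{eq:K} and the first assertion of Lemma \ref{L:positive}, $K$ is non-negative and injective on $H$. The spectral measure $\nu$ of $K$ at $\rho_0=-h$ is therefore a finite measure on $(0,\infty)$. By dominated convergence,
\[
2\bar J_t=\norm{e^{-tK}h}^2=\int e^{-2ts}\,\nu(ds)\to0\qquad\text{as }t\to\infty .
\]
Choose $\tau>0$ with $\bar J_\tau<\epsilon$. By Theorem \ref{T:limit}(ii), $J^N_\tau\to\bar J_\tau$ in probability. Monotonicity and \eqref{eq:initial} give
\[
\sup_{t\ge\tau}J^N_t=J^N_\tau\le\min\{J^N_\tau,\norm{h}^2\}+\norm{Sg^N_0}^2 .
\]
By bounded convergence, $\limsup_N\E\sup_{t\ge\tau}J^N_t\le\bar J_\tau<\epsilon$.
\end{proof}

\begin{remark}
The endpoints $\beta=1/2$ and $\beta=1$ are left open in \cite[Remark 2.10]{SMS}. For the objective \eqref{eq:J}, our proof of \eqref{eq:goal} also covers $\beta=1/2$. In that case expanding the fourth power gives $\E[g^N_0(x)^4]\le C$ uniformly in $x$, so $\E[(J^N_0)^2]\le C$. We still have $X_N\to e^{-\alpha\lambda\tau}$ in probability, and therefore
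\[
\E J^N_\tau\le\E[J^N_0X_N]\le C(\E X_N^2)^{1/2}\to Ce^{-\alpha\lambda\tau}.
\]
For $\beta=1$ the second term in the exponent of \eqref{eq:key} does not vanish as $N\to\infty$, and we make no claim about that case.
\end{remark}

\end{document}
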